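\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{A Short Proof of the Optimal Basis Theorem for the Assignment Polytope and its Application to Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Byrnes' Optimal Basis Theorem, which says how far the assignment polytope may be perturbed, in order to remove its degeneracy, so that a basis maximizing a quasi-convex function on the perturbed polytope is still optimal on the original one. In this note we prove the theorem by contracting the assignment polytope towards a single point. The contraction lands inside the perturbed polytope, carries one basic solution to the other, and moves no point very far. The proof is self-contained and uses no determinants, no total unimodularity and no description of the vertices. It also enlarges the admissible range of perturbations by a factor of $\sqrt{2n-1}$, and an example shows that the new range is within a factor of $\sqrt{3}$ of the best possible. The same gain carries over to Graph Matching.
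\end{abstract}

\section{Introduction}
In this note we revisit the use of perturbation in convex maximization over the assignment polytope. This polytope is degenerate, which is an obstacle for algorithms that work with bases, and a classical remedy is to change its row and column sums by small multiples of a parameter $t$ (see Orden \cite{Orden} and Liu \cite{Liu}). One then needs to know that solving the perturbed problem also solves the original one. This was studied for linear objectives by Orlin \cite{Orlin}, among others, and for fixed cost objectives by Ahrens and Finke \cite{AF}. For quasi-convex objectives an explicit range of safe values of $t$ is given by the Optimal Basis Theorem of Byrnes \cite[Thm.~2.8]{Byrnes}, whose motivation was the Graph Matching Problem (GM).

The only earlier proof of this theorem that we know of is the original one, which prepares three separate facts. First, by total unimodularity, an infeasible basic solution of the unperturbed problem has an entry of at most $-1$. Second, by Cramer's rule and a cofactor expansion, a basic solution moves little under the perturbation. Third, by the Birkhoff-von Neumann Theorem and an explicit construction, every vertex is close to the perturbed polytope. (These are Props.~2.4, 2.5 and 2.7 of \cite{Byrnes}.) The first two facts could instead be obtained by identifying bases with spanning trees and computing the flow across cuts, as is customary for the network simplex method (see \cite[Sec.~8]{Keck} for a recent instance), but this leaves the three-part structure in place.

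Here we replace all three by one observation. A basis that is feasible at $t$ stays feasible on the whole interval $[0,\frac1n]$, and the contraction towards its solution at the \emph{far} endpoint $\frac1n$ treats the candidate vertex and all of its competitors at once. The only estimate required is the distance between two matrices with entries in $[0,1]$ and known totals. We never need to know that the vertices are integral. The closing comparison of objective values, which loses less than $\frac12$ twice, is that of \cite{Byrnes}.

Finally, since the argument allows a larger $t$ than the original statement does, we check that little further room remains and record the resulting bound for GM.

\section{A Contraction and the Optimal Basis Theorem}
\subsection{The Birkhoff Polytope and its Perturbations}
Given $f:\RR^{n\times n}\rightarrow\RR$ and $s\in[0,\frac1n]$, consider the problem
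\begin{equation*}
\begin{array}{llll}
& \text{maximize} & f(x) &\\
(\mathrm{I}_s) &\text{subject to} &\displaystyle\sum_{j=1}^{n} x_{ij} = 1-s, &i=1,\ldots,n\\
& &\displaystyle\sum_{i=1}^{n} x_{ij} = 1, &j=1,\ldots,n-1\\
& & x_{ij}\ge 0, & i,j=1,\ldots,n.
\end{array}
\end{equation*}
We write its $2n-1$ equations as $Ax=b(s)$ and its feasible polytope as $P_s$. The last column of a feasible matrix sums to $1-ns$, so $P=P_0$ is the assignment (or Birkhoff) polytope. For $t\in(0,\frac1n)$, problem $(\mathrm{I}_t)$ is the ``surrogate problem'' of \cite{Byrnes}. Throughout, $\norm{x}=(\sum_{i,j}x_{ij}^2)^{1/2}$.

A \emph{basis} $\mathcal{B}$ is a set of $2n-1$ positions $(i,j)$ whose columns in $A$ are linearly independent. Its \emph{basic solution} $x(s)$ is the unique solution of $Ax=b(s)$ that vanishes outside $\mathcal{B}$. Since $b(s)$ is an affine function of $s$, so is $x(s)$. As in any linear program, the nonnegative basic solutions are the vertices of the feasible region. The function $f$ is \emph{quasi-convex} if each set $\{x : f(x)\le\alpha\}$ is convex; an upper bound for such an $f$ on the vertices of a polytope therefore holds on the whole polytope.

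We begin with the non-degeneracy of the perturbation, which is known \cite{Liu}. The proof is the classical double count for transportation polytopes (see \cite{KW} and \cite[Ch.~6]{YKK}). Note that it does not require $x\ge0$.

\begin{lem}
\label{support}
If $0<s<\frac1n$, then every real solution of $Ax=b(s)$ has at least $2n-1$ nonzero entries.
\end{lem}
\begin{proof}
Form a graph on the $n$ rows and $n$ columns by joining row $i$ to column $j$ when $x_{ij}\neq0$. If it has fewer than $2n-1$ edges then it is disconnected, so some component avoids column $n$. Say this component has $r$ rows and $c$ columns. Adding up its entries by rows and by columns gives $r(1-s)=c$. Thus $rs=r-c$ is an integer in $[0,1)$, which forces $r=c=0$, a contradiction.
\end{proof}

\subsection{The Optimal Basis Theorem}
Lem.~\ref{support} prevents the entries of a basic solution from changing sign, and this supplies the center of the contraction.\footnote{Two familiar ideas lie behind Prop.~\ref{contraction}, though we use no result about either. Feasible bases do not change while the right hand side stays in one chamber (see \cite{DKOS}; Liu \cite{Liu} follows the vertices of this perturbation as $t\to0$). And a Minkowski summand of a polytope can be translated inside the polytope so as to touch any given vertex (see \cite[Sec.~3.2]{Schneider}).}

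\begin{prop}
\label{contraction}
Let $0<t<\frac1n$, and let $\mathcal{B}$ be a basis with $x(t)\ge0$. Put $z=x(\frac1n)$ and
\[
h(v)=(1-nt)\,v+nt\,z .
\]
Then $x(0)$ is a vertex of $P$ and $h(x(0))=x(t)$. Moreover, $h(v)\in P_t$ and $\norm{h(v)-v}\le nt\sqrt{2n-1}$ for every $v\in P$.
\end{prop}
\begin{proof}
By Lem.~\ref{support}, none of the $2n-1$ basic entries of $x(s)$ vanishes for $0<s<\frac1n$. They are positive at $s=t$, so by continuity they are nonnegative on $[0,\frac1n]$. Hence $x(0)$ is a vertex of $P$ and $z\in P_{1/n}$. Since $t=(1-nt)\cdot0+nt\cdot\frac1n$ is a convex combination and $x(s)$, $b(s)$ are affine, we get $h(x(0))=x(t)$ and $h(v)\in P_t$. Lastly $h(v)-v=nt(z-v)$, and as $z$ and $v$ have entries in $[0,1]$,
\[
\norm{z-v}^2\le\sum_{i,j}(z_{ij}+v_{ij})=(n-1)+n. \qedhere
\]
\end{proof}

We can now prove the main result. In \cite{Byrnes} it is stated for continuous $f$ and for the smaller range\footnote{The denominator is misprinted in the statement of \cite[Thm.~2.8]{Byrnes}. We quote the one used in its proof.} $t<\frac{\delta}{n(2n-1)}$.

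\begin{thm}[Optimal Basis Theorem]
\label{main}
Let $f:\RR^{n\times n}\rightarrow\RR$ be quasi-convex, with integer values at the vertices of $P$. Let $\delta\in(0,1)$ be such that $|f(v)-f(y)|<\frac12$ whenever $v$ is a vertex of $P$ and $\norm{v-y}<\delta$, and let
\[
0<t<\frac{\delta}{n\sqrt{2n-1}} .
\]
If $\mathcal{B}$ is a basis whose solution $x^*=x(t)$ is feasible and maximizes $f$ over $P_t$, then $\hat{x}=x(0)$ is a vertex of $P$ and maximizes $f$ over $P$. That is, $\mathcal{B}$ is an optimal basis for $P$.
\end{thm}
\begin{proof}
As $t<\frac1n$, Prop.~\ref{contraction} applies: $\hat{x}$ is a vertex of $P$, and $h:P\rightarrow P_t$ sends $\hat{x}$ to $x^*$ and moves each point by less than $\delta$. So for every vertex $v$ of $P$,
\[
f(v)<f(h(v))+\tfrac12\le f(h(\hat{x}))+\tfrac12<f(\hat{x})+1 .
\]
Both $f(v)$ and $f(\hat{x})$ are integers, hence $f(v)\le f(\hat{x})$. By quasi-convexity this bound holds on all of $P$.
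\end{proof}

The rounding of upper bounds in \cite[Cor.~2.9]{Byrnes}, which is useful when an algorithm is stopped early, extends to the same range of $t$.

\begin{cor}
\label{bound}
With $f$, $\delta$ and $t$ as in Thm.~\ref{main}, an integer that bounds $f$ from above on the vertices of $P_t$ also bounds $f$ from above on $P$.
\end{cor}
\begin{proof}
Let $U$ be such an integer. By quasi-convexity $f$ is maximized over $P_t$ at a vertex $x^*$. Applying Thm.~\ref{main} to its basis, the integer $\max_P f=f(\hat{x})$ is less than $f(x^*)+\frac12\le U+\frac12$.
\end{proof}

Byrnes asked whether his bound on $t$ is tight \cite[Sec.~4]{Byrnes}. By Thm.~\ref{main} it is not when $n\ge2$. The following example shows that the new bound has the right order in both $n$ and $\delta$. From here on we use the Birkhoff-von Neumann Theorem \cite{Birkhoff}, which states that the vertices of $P$ are the permutation matrices.

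\begin{example}
\label{staircase}
Let $n\ge2$ and $\delta\in(0,1)$, and let $\mathcal{B}$ consist of the positions $(i,i)$ for $i\le n$ and $(i+1,i)$ for $i<n$. Solving the equations in the order row 1, column 1, row 2, \ldots\ shows that $\mathcal{B}$ is a basis, with
\[
x_{ii}(s)=1-is,\qquad x_{i+1,i}(s)=is .
\]
Thus $x(0)$ is the identity matrix $I$, and $\norm{x(s)-I}=c_ns$, where
\[
c_n^2=\sum_{i=1}^{n}i^2+\sum_{i=1}^{n-1}i^2=\frac{n(2n^2+1)}{3}>n^2 .
\]
Take any $t$ with $\frac{\delta}{c_n}<t<\frac1n$, and put $a=\min(1,c_nt)>\delta$. Let $f(x)=g(\norm{x-I})$, where $g$ is continuous and nondecreasing, equal to $0$ on $[0,\delta]$ and to $1$ on $[a,\infty)$. Then $f$ is continuous and quasi-convex, and $f=0$ within distance $\delta$ of $I$. Every other permutation matrix is at distance at least $2$ from $I$, so $f=1$ within distance $\delta$ of it. Hence $f$ and $\delta$ satisfy the hypotheses of Thm.~\ref{main}. Now $x(t)\ge0$ and $f(x(t))=1$, so $\mathcal{B}$ is optimal for $P_t$. But $f(x(0))=0$, so $\mathcal{B}$ is not optimal for $P$. The bound on $t$ therefore cannot be raised above
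\[
\frac{\delta}{c_n}<\sqrt3\cdot\frac{\delta}{n\sqrt{2n-1}} .
\]
\end{example}

\section{An Application to Graph Matching}
Let $E^1$ and $E^2$ be the adjacency matrices of two simple undirected graphs on $n$ vertices. GM asks for a permutation matrix $x$ minimizing $\norm{E^1x-xE^2}^2$. We recall its convex formulation from \cite[Sec.~3]{Byrnes} (see also \cite{Maciel}). Let $\mathbf{x}$ be the vector obtained by stacking the columns of $x$, and let $Q=E^2\otimes E^1$, a symmetric integer matrix. For a permutation matrix $x$ we have $\norm{x}^2=n$ and
\[
\norm{E^1x-xE^2}^2=\norm{E^1}^2+\norm{E^2}^2-2\,\mathbf{x}^TQ\mathbf{x}.
\]
Fix an integer $\mu$ larger than the spectral radius of $Q$, and put $f(x)=\mathbf{x}^T[Q+\mu I]\mathbf{x}$. Then $f$ is convex and integer valued at the vertices of $P$, and the vertices that maximize it are exactly the solutions of GM. Using the value of $\delta$ found in \cite[Prop.~3.2]{Byrnes} gives the following.

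\begin{prop}
\label{gm}
For this $f$, let
\[
0<t<\frac{1}{4\mu n(2\sqrt n+1)\sqrt{2n-1}},
\]
and let $x^*$ be an optimal basic feasible solution of $(\mathrm{I}_t)$. Then rounding each entry of $x^*$ to the nearest integer gives a solution of GM.
\end{prop}
\begin{proof}
Let $\delta=\frac{1}{4\mu(2\sqrt n+1)}$. The symmetric matrix $Q+\mu I$ has its eigenvalues in $(0,2\mu)$. So if $v$ is a vertex of $P$ and $\norm{y-v}<\delta$, then
\[
|f(y)-f(v)|=\left|(\mathbf{y}-\mathbf{v})^T[Q+\mu I](\mathbf{y}+\mathbf{v})\right|<2\mu\delta(2\sqrt n+1)=\tfrac12 .
\]
By Thm.~\ref{main} the permutation matrix $\hat{x}$ with the same basis as $x^*$ solves GM, and by Prop.~\ref{contraction} we have $\norm{x^*-\hat{x}}<\delta<\frac12$.
\end{proof}

Thus $t$ may be of order $\mu^{-1}n^{-2}$, where the bound of \cite{Byrnes} allows order $\mu^{-1}n^{-5/2}$.

\section{Conclusions}
In this note we derived the Optimal Basis Theorem from the same count that makes the perturbation non-degenerate (Lem.~\ref{support}). That count keeps a basis feasible up to $s=\frac1n$, and one contraction (Prop.~\ref{contraction}) then takes the place of the sensitivity analysis. The resulting range for $t$ is larger by a factor of $\sqrt{2n-1}$, both in general and for GM.

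By Ex.~\ref{staircase} this range is best possible up to a constant factor for the quasi-convex functions that the theorem covers. The function in that example is not convex, however, and we have not determined how much larger $t$ may be for convex objectives, or for the quadratic objectives that arise in GM.

\end{document}
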